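# One Ordering of the Sphere for All Scattered Data, with a Dimension-Free Step Bound

Claude

*Autonomous unpublished manuscript*

**Abstract** The spherical neural network of Lin, Zeng and Xu rests on a numbering of the nodes in which consecutive nodes are at most four mesh norms apart. That numbering is chosen anew for each data set. We prove that, for each $d\ge2$, one linear order of $\mathbb S^d$ numbers every finite set with steps at most $10^4$ times its mesh norm. Every Euclidean convex body has such an order with constant $10^5$. On the sphere, any such order produces crossing arcs for some data set, and its constant must exceed $4$ when $d\ge400$. The best constant is not determined. We also obtain a space-filling curve whose arcs are round uniformly in $d$, and one discontinuous inner function for sigmoidal interpolation at all node sets.

**Keywords** Spherical neural network · Scattered data · Mesh norm · Space-filling curve

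**Mathematics Subject Classification** 41A05 · 41A63 · 52C17

## 1 Introduction

Scattered data on a sphere can be interpolated by a univariate method once the nodes have been placed in a row. The accuracy then depends on how far apart neighbours in the row are. For $X=\{x_i\}_{i=1}^n\subset\mathbb S^d$, the natural unit is the mesh norm
$$h_X:=\max_{x\in\mathbb S^d}\min_j d(x,x_j).$$

Lin, Zeng and Xu [10] followed this route for spherical neural networks (SNNs)
$$N_n(x)=\sum_{j=1}^n c_j\sigma(a_jg(x)+b_j).\tag{1}$$
As in [9], they number the nodes by three rules:

- (A1) the first node is arbitrary;
- (A2) $d(x_k,x_{k+1})\le4h_X$;
- (A3) the arcs joining consecutive nodes do not cross.

The inner function $g$ measures distance along the resulting path. So the numbering and $g$ both depend on $X$, and a new sample may change every neuron. Since the constant in (A2) is independent of $d$, we are led to the following question.

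**Problem.** Is there one linear order of $\mathbb S^d$ whose restriction to every finite set $X$ satisfies $d(x_k,x_{k+1})\le Ch_X$, with $C$ independent of both $X$ and $d$?

Two classical tools come close. The first is sorting along a space-filling curve, used for tours by Platzman and Bartholdi [12] and for inner functions of networks by Schmidt-Hieber [13]. The locality of such curves has been studied closely [7], and Bos and Haverkort [3] obtained a dimension-free bound for the relative volumes of bounding boxes. For our problem, however, Hilbert's order on the cube gives $C\ge2\sqrt d$, the ratio of the diameter of a subcube to its inradius. The same holds for any order based on recursive subdivision into cubes.

The second tool is the system of nested cells of Christ [5], whose roundness can be made independent of the dimension [8]. But a lexicographic order of these cells may jump on passing from one cell to the next, and a single jump rules out every finite $C$. We know of no earlier construction that avoids both difficulties.

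We answer the Problem affirmatively, on the sphere and on all Euclidean convex bodies. The order is a walk around a dense tree. Touring trees on successively finer nets is an established way to build curves; see, for instance, [2]. Here the trees consist of contacts in packings of equal balls. This structure survives subdivision and can be made dense in a number of rounds independent of $d$.

Section 2 contains the geometric lemmas, and Sect. 3 the construction. Section 4 shows that (A3), and in high dimensions the constant $4$, cannot be retained. Section 5 returns to SNN interpolation.

## 2 Preliminaries

Let $M$ be either $\mathbb S^d$, $d\ge2$, with the geodesic distance, or a convex body in $\mathbb R^d$ with the Euclidean distance. Let $\mu$ be its normalized volume. Open and closed balls of $M$ are written $B(p,r)$ and $D(p,r)$, and mesh norms are taken relative to $M$.

A linear order $\prec$ of $M$ is **$C$-universal** if every finite set $X=\{x_1\prec\dots\prec x_n\}$ satisfies $d(x_k,x_{k+1})\le Ch_X$ for $1\le k<n$. Intervals in $M$ always refer to this order.

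**Lemma 1** *An order is $C$-universal if and only if, for all $x\prec y$, the open interval $(x,y)$ contains an open ball of radius $d(x,y)/C$.*

*Proof* If $x,y$ are consecutive in $X$, such a ball misses $X$, so its radius is at most $h_X$. Conversely, let $F=M\setminus(x,y)$. The points $x,y$ are consecutive in any finite $\varepsilon$-dense subset of $F$ containing them. Hence $d(x,y)\le C(\max_z d(z,F)+\varepsilon)$. Let $\varepsilon\to0$. □

Our main geometric tool is the comparison inequality for nonnegative curvature [4, Chaps. 4 and 10]. If $u$ lies at fraction $t$ of a shortest arc from $a$ to $b$, then for every $w\in M$,
$$d(w,u)^2\ge(1-t)\,d(w,a)^2+t\,d(w,b)^2-t(1-t)\,d(a,b)^2.\tag{2}$$
In Euclidean space this is an identity.

A set is *$r$-separated* if its points have mutual distances at least $r$. An **$r$-tree** is a finite tree whose vertex set is an $r$-separated subset of $M$ and whose edges are shortest arcs of length exactly $r$.

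**Lemma 2** *The edges of an $r$-tree meet only at common endpoints. Moreover:*

(a) *cutting every edge into $Q$ equal parts gives an $r/Q$-tree;*

(b) *the midpoint of an edge has distance at least $r/2$ from every other midpoint, and at least $r/\sqrt8$ from every other edge.*

*Proof* Send the vertices to mutually orthogonal vectors of length $r/\sqrt2$, and extend affinely along the edges of the abstract tree. Call this map $x\mapsto\hat x$. The inequality $d(x,y)\ge|\hat x-\hat y|$ holds for two vertices, with equality for adjacent ones. One application of (2) extends it to a vertex and a point of an edge. A second extends it to any two points of the tree. This proves the first assertion.

The barycentric coordinates of two distinct subdivision points differ by at least $1/Q$ in at least two places, which gives (a). Those of two midpoints differ by $1/2$ in at least two places. Those of a midpoint and a point of another edge differ by $1/2$ in at least one place. This gives (b). □

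Consider an $s$-tree with vertex set $W$. To **add a layer**, choose a maximal $s$-separated subset of $\{u:d(u,W)=s\}$, and join each of its points to one nearest point of $W$. The layer may be empty. The result is again an $s$-tree.

**Lemma 3** *Let $Q\in\{64,192\}$. If the vertex set of an $s$-tree has mesh norm at most $\frac98Qs$, then after adding $3Q-18$ layers it has mesh norm at most $\frac98s$.*

*Proof* Suppose that $d(x,W)=Rs$ with $R>1$. Let $v\in W$ be nearest to $x$, and let $u$ be at distance $s$ from $v$ on a shortest arc to $x$. Then $d(u,W)=s$, so the new layer contains a point $w$ with $d(w,u)<s$. Since $d(w,v)\ge s$, inequality (2) with $t=1/R$ gives
$$d(w,x)<Fs,\qquad F:=\sqrt{R^2-R+1}.$$
We have $1<F<R$ and $F>R-\frac12$. Therefore
$$2(R-F)=\frac{2(R-1)}{R+F}\ge1-\frac1R,$$
$$3\ln\frac{R-1}{F-1}=3\ln\frac{F+1}{R}\ge3\ln\Big(1+\frac1{2R}\Big)\ge\frac3{2R+1}\ge\frac1R.$$
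Thus the increasing function $\Phi(R)=2R+3\ln(R-1)$ drops by at least $1$ with each layer, as long as the distance from $x$ to the vertices exceeds $s$. If the final distance exceeded $\frac98s$, we would have
$$3Q-18\le\Phi(\tfrac98Q)-\Phi(\tfrac98)=\tfrac94(Q-1)+3\ln(9Q-8).$$
For $Q=64$ the left side is $174$ and the right side is below $161$. For $Q=192$ the left side is $558$ and the right side is below $453$. □

## 3 Existence of a Universal Ordering

We first take $M=\mathbb S^d$, $Q=64$, $r_0=3$ and $r_k=r_0Q^{-k}$. We construct $r_k$-trees
$$T_0\subset T_1\subset\cdots$$
whose vertex sets $V_0\subset V_1\subset\cdots$ satisfy $h_{V_k}\le\frac98r_k$. Let $T_0$ be a single edge, rooted at one endpoint. Given $T_k$, put $s=r_{k+1}$ and perform four steps.

*Step 1: subdivision.* Cut every edge into $Q$ equal parts. By Lemma 2 this gives an $s$-tree. Denote its vertex set by $W$.

*Step 2: sites.* For each edge $e$ of $T_k$ choose two points $p_e^-,p_e^+$, called sites, such that

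- (S1) $d(p_e^\pm,W)=8s$, and this distance is attained at a point $v_e^\pm\in W$ interior to $e$;
- (S2) any two sites are at least $16s$ apart.

To do so, take a great circle perpendicular to $e$ at its midpoint, and go a distance $8s$ along it in both directions. The midpoint is then the point of $e$ nearest to each site. By Lemma 2(b), it is more than $22s$ from the other edges and at least $32s$ from the other midpoints. Both conditions follow.

*Step 3: bushes.* Let $K=D(p_e^\pm,7s)$. Join $v_e^\pm$ to the point of $K$ at distance $s$ from it. Suppose some point of $K$ has distance at least $s$ from the vertices already placed in $K$. Since $K$ is connected, some point of $K$ has distance exactly $s$ from them. Add such a point, and join it to a nearest one of these vertices.

Repeat until every point of $K$ is at distance less than $s$ from a vertex in $K$. The process stops by compactness. We call the result the bush of $p_e^\pm$. It lies within $15s$ of $v_e^\pm$. By (S1) and (S2), attaching all bushes leaves an $s$-tree.

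*Step 4: layers.* Add $3Q-18$ layers, and call the result $T_{k+1}$. Lemma 3 gives $h_{V_{k+1}}\le\frac98s$.

The set $V=\bigcup_kV_k$ is dense in $M$. Paths and ancestors may be computed in any $T_k$ containing the points concerned. Two proper descendants of a vertex $v$ belong to the same *branch* at $v$ if their paths from $v$ share more than $v$. For a point $z$ of any of the trees, let $\pi_k(z)$ be the first point of $T_k$ on the path from $z$ to the root.

**Lemma 4** (a) *For all $z\in V$ and $k\ge0$, we have $d(z,\pi_k(z))\le3r_k$.*

(b) *Let $e$ be an edge of $T_k$. Every point of $V\cap B(p_e^\pm,\frac72r_{k+1})$ lies in the branch at $v_e^\pm$ containing the bush of $p_e^\pm$.*

*Proof* From a point of $T_{j+1}$, the path to the root meets at most $3Q-18$ edges added in Step 4, and at most one bush, before reaching $T_j$. Its displacement is therefore at most $(3Q-3)r_{j+1}$. Summing over $j\ge k$ gives (a).

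For (b), let $z$ be such a point and put $s=r_{k+1}$. The point $z'=\pi_{k+1}(z)$ is within $3s$ of $z$. It is also within $s/2$, along an edge of $T_{k+1}$, of some $u\in V_{k+1}$. Thus $u\in D(p_e^\pm,7s)$, so $u$ is less than $s$ from a vertex of the bush in this ball. Since $V_{k+1}$ is $s$-separated, $u$ is that vertex. Hence $z'$, and with it $z$, lies in the stated branch. □

At each vertex choose a linear order of its branches, subject to the following rule:

> The branch containing the bush of $p_e^-$ precedes the branch continuing along $e$. The branch containing the bush of $p_e^+$ follows it.

These requirements are compatible, because bushes are attached at a given vertex only at the stage when subdivision creates it.

For distinct $x,y\in V$, put $x\prec y$ if $x$ is an ancestor of $y$, or if the branch of $x$ precedes that of $y$ at their last common ancestor. On each $V_k$ this is a depth-first order, so it is a linear order of $V$. Set
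$$C_Q=16Q^2/7.$$

**Lemma 5** *For $x\prec y$ in $V$ there are open balls $B,B'$ of radius $d(x,y)/C_Q$ with the following properties. The set $B\cap V$ lies strictly between $x$ and $y$. The set $B'\cap V$ lies entirely before $x$ or entirely after $y$.*

*Proof* Let $k$ be least such that the path from $x$ to $y$ contains a whole edge $e$ of $T_k$. If $k\ge1$, the path between $\pi_{k-1}(x)$ and $\pi_{k-1}(y)$ contains no whole edge of $T_{k-1}$, so its length is at most $2r_{k-1}$. Lemma 4(a) gives
$$d(x,y)\le8r_{k-1}=C_Q\cdot\tfrac72r_{k+1}.$$
The bound $d(x,y)\le C_Q\cdot\frac72r_{k+1}$ also holds for $k=0$, since $\operatorname{diam}M\le2r_0$.

Let $w$ be the last common ancestor of $x$ and $y$, possibly $x$ itself. Suppose first that $e$ lies on the path from $w$ to $y$. Both bushes of $e$ are then in the same branch at $w$ as $y$, so their branches come after $x$. By the ordering rule, the branch of $p_e^-$ comes before $y$, and that of $p_e^+$ after $y$.

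Otherwise $e$ lies on the path from $w$ to $x$. Both branches then come before $y$. That of $p_e^+$ comes after $x$, and that of $p_e^-$ before $x$. In either case Lemma 4(b) supplies the two balls. □

It remains to pass from $V$ to the whole sphere.

**Theorem 1** *For every $d\ge2$ there is a Borel injection $g:\mathbb S^d\to[0,1]$, carrying $\mu$ to Lebesgue measure, with the following property. If a finite set $X$ is numbered so that $g(x_1)<\dots<g(x_n)$, and $x_{n+1}:=x_1$, then*
$$d(x_k,x_{k+1})\le10^4\,h_X,\qquad k=1,\dots,n.\tag{3}$$

*Proof* For $x\in V$ put
$$t(x)=\mu\big(\overline{\{v\in V:v\preceq x\}}\big).$$
If $x\prec y$, the ball $B$ of Lemma 5 misses the closed set defining $t(x)$ and lies in the one defining $t(y)$. Hence $t(y)-t(x)\ge\mu(B)$. Balls of a given radius have measure bounded away from zero. So $t$ is strictly increasing and its inverse is uniformly continuous.

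The inverse extends to a continuous surjection $\psi$ from the compact set $\overline{t(V)}$ onto $M$. Define $g_0(z)=\min\psi^{-1}(z)$. This function is injective, and it is Borel because its sublevel sets are compact.

Let $g_0(z)<g_0(z')$. Choose $y_j,y_j'\in V$ with $t(y_j)\to g_0(z)$ and $t(y_j')\to g_0(z')$. Then $y_j\to z$ and $y_j'\to z'$, and eventually $y_j\prec y_j'$. Take the balls $B_j,B_j'$ of Lemma 5. Pass to a subsequence along which their centres converge and the same alternative holds for all $B_j'$. Let $B,B'$ be the open balls of radius $d(z,z')/C_Q$ about the limiting centres. Neither contains $z$ or $z'$, since $B_j$ and $B_j'$ contain neither $y_j$ nor $y_j'$.

Given $u\in B$, choose $u_j\in V$ with $t(u_j)\to g_0(u)$. Then $u_j\to u$, so eventually $u_j\in B_j$ and $t(y_j)<t(u_j)<t(y_j')$. Passing to the limit and using injectivity, we obtain
$$g_0(z)<g_0(u)<g_0(z').$$
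In the same way, $g_0(B')$ misses $[g_0(z),g_0(z')]$.

Finally put $g(z)=\mu\{u:g_0(u)<g_0(z)\}$. The distribution of $g_0$ has no atoms, so $g$ is uniformly distributed. Moreover,
$$g(z')-g(z)\ge\mu(B)>0,\tag{4}$$
so $g$ and $g_0$ induce the same order.

For two consecutive nodes, the ball $B$ misses $X$. For the pair $x_1,x_n$, the ball $B'$ misses $X$. Their radii are thus at most $h_X$. Since $C_{64}<10^4$, this proves (3). □

The estimate (3) is cyclic, so the numbering may start at any node, as (A1) requires. The construction also extends to convex bodies, with no restriction on their shape.

**Theorem 2** *Every convex body in $\mathbb R^d$, $d\ge1$, has a $10^5$-universal order.*

*Proof* Take $Q=192$. Let $T_0=[a,b]$ be a diameter of the body, rooted at $a$, and put $r_0=|a-b|$. We modify Steps 2 and 3.

First let $e$ be an edge of $T_k$ not contained in $T_0$, with midpoint $m$. By Lemma 2(b), $m$ is more than $67s$ from the other edges and at least $96s$ from the other midpoints. Let $q$ be either of the two points of $e$ at distance $24s$ from $m$. Then $q$ is more than $16s$ from $T_0$, and $\angle aqb\ge\pi/3$ because $[a,b]$ is a diameter.

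The directions from $q$ to points of $T_0$ form a connected set. If all made angles below $\pi/6$ with the line of $e$, they would all lie within an angle less than $\pi/6$ of one of its two directions, contradicting $\angle aqb\ge\pi/3$. Hence $M$ contains a segment of length $16s$ from $q$ whose far end is at least $8s$ from that line. Choose a site on this segment at distance exactly $8s$ from $W\cap e$.

The two sites obtained in this way are at least $16s$ apart and within $40s$ of $m$. Thus (S1) and (S2) hold, and we grow their bushes as before.

Next let $e\subset T_0$, with midpoint $m$. Carry out the filling process of Step 3 in $D(m,7s)$, starting from the subdivision points already there. This ball is at least $s$ from all other subdivision points and all other filled balls, so we again have an $s$-tree. Lemma 4 remains valid, with (b) applying to edges not contained in $T_0$. For $e\subset T_0$, its proof shows that $\pi_k(z)$ is interior to $e$ for every $z\in V\cap B(m,\frac72s)$.

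At vertices on $T_0$, put the branch continuing along $T_0$ last. If the edge $e$ in the proof of Lemma 5 lies in $T_0$, it must then lie on the path from $w$ to $y$. Every $z\in V$ with $\pi_k(z)$ interior to $e$ then satisfies $x\prec z\prec y$. So the assertion of Lemma 5 about $B$ holds in all cases.

The limiting argument of Theorem 1 extends this assertion to $M$. Lemma 1 and $C_{192}<10^5$ finish the proof. □

**Corollary 1** *For every $d\ge2$ there is a continuous measure-preserving surjection $\gamma:[0,1]\to\mathbb S^d$ such that each arc $\gamma([a,b])$, $a<b$, contains an open cap of radius $10^{-4}\operatorname{diam}\gamma([a,b])$.*

*Proof* The range of $g$ is dense in $[0,1]$, and $g^{-1}$ is uniformly continuous by (4). Let $\gamma$ be its continuous extension. It is onto and preserves measure because $\gamma\circ g$ is the identity.

The arc $\gamma([a,b])$ is the closure of $E=g^{-1}([a,b])$. For any distinct $z,z'\in E$, the set $E$ contains an open cap of radius $10^{-4}d(z,z')$. Let $d(z,z')$ tend to $\operatorname{diam}E$ and take a convergent subsequence of the centres. □

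Cutting $[0,1]$ into intervals and taking preimages under $g$ partitions the sphere into cells of arbitrary prescribed positive measures. Each cell has diameter at most $10^4$ times its inradius. Compare the equal-measure partitions of [6], whose constants depend on the space.

## 4 Lower Estimate

We now show that a data-independent order cannot keep (A2) and (A3) in their original form.

**Theorem 3** *Let $d\ge2$, and let $\prec$ be a $C$-universal order of $\mathbb S^d$. Then*
$$C\ge\max\left\{4\cdot2^{-1/d},\ \Big(4+\frac2{\sqrt{2d+4}}\Big)(2d+4)^{-1/d}\right\}.\tag{5}$$
*In particular, $C>4$ for $d\ge400$. Moreover, some finite set, numbered by $\prec$, violates (A3).*

*Proof* Let $\nu(r)$ be the largest number of disjoint intervals each containing an open cap of radius $r$. It is finite. Applying Lemma 1 to the gaps of a maximal $Cr$-separated set gives
$$\nu(r)\ge c\,r^{-d}\tag{6}$$
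for small $r$, with $c=c(d,C)>0$.

Suppose that, among any $m$ distinct points of the sphere, the largest distance is at least $\kappa$ times the smallest. For small $r$, the union of $m$ disjoint open caps of radius $r$ then has diameter at least $(2\kappa+2)r$.

Let $1<\lambda<(2\kappa+2)/C$, if such a number exists. Group $\nu(r)$ disjoint intervals into consecutive blocks of $m$. By Lemma 1, the interval spanned by each block contains an open cap of radius $\lambda r$. Hence
$$\nu(r)+1\le m\big(\nu(\lambda r)+1\big).$$
Iteration gives $\nu(\lambda^{-j})=O(m^j)$, and (6) forces $\lambda^d\le m$. Whether or not such a $\lambda$ exists, we conclude that
$$C\ge(2\kappa+2)\,m^{-1/d}.$$
The choice $m=2$, $\kappa=1$ gives the first bound in (5).

For the second, take $m=2d+4$ and use a standard trace argument (see [1]). Let the squared Euclidean distances of $m$ distinct points $z_i\in\mathbb S^d$ have minimum $\alpha(1-\varepsilon)$ and maximum $\alpha(1+\varepsilon)$. The symmetric matrix
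$$H=\big(1-|z_i-z_j|^2/\alpha\big)_{i,j}$$
has unit diagonal, and its other entries have modulus at most $\varepsilon$. It is a constant matrix plus a multiple of a Gram matrix, so its rank is at most $d+2=m/2$. Therefore
$$m^2=(\operatorname{tr}H)^2\le\frac m2\operatorname{tr}H^2\le\frac m2(m+m^2\varepsilon^2),$$
and $\varepsilon\ge m^{-1/2}$. The ratio of the extreme Euclidean distances is at least $1+\varepsilon$. By convexity of $\arcsin$ on $[0,1]$, the ratio of the extreme geodesic distances is no smaller. So $\kappa=1+m^{-1/2}$ is admissible, which proves (5).

If $d\ge400$, then $m\ge804$ and
$$d\ln\Big(1+\frac1{2\sqrt m}\Big)\ge\frac{d}{2\sqrt m+1}\ge\frac{\sqrt m-1}4>\ln m.$$
Thus $C>4$.

For the last assertion, note that by Lemma 1 the number of disjoint intervals of diameter at least $1$ is bounded. Hence some interval $J$ of diameter less than $1$ contains an open cap $B$. In a great $2$-sphere through the centre of $B$, take a regular polygon of circumradius $1$ about that centre, with a large odd number of vertices. Its longest diagonals all meet $B$ and form an odd cycle.

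Every vertex of the polygon comes before $J$ or after $J$. So one of these diagonals has both endpoints $x,x'$ on the same side of $J$. Choose $y,y'\in B$ whose arc crosses this diagonal. In $\{x,x',y,y'\}$ both pairs are consecutive, and (A3) fails. □

## 5 Interpolation Error Estimate

The network does not need (A3). Let $\sigma$ be a bounded sigmoidal function, that is, $\sigma(t)\to1$ as $t\to\infty$ and $\sigma(t)\to0$ as $t\to-\infty$. Write $\|\sigma\|=\sup|\sigma|$ and, for $A>0$,
$$\delta_\sigma(A)=\sup_{t\ge A}\max\{|1-\sigma(t)|,|\sigma(-t)|\}.$$
Let $\omega(f,t)=\sup_{d(x,y)\le t}|f(x)-f(y)|$.

Fix the function $g$ of Theorem 1. Like the inner function of [10], it is discontinuous. Number the nodes by increasing $g$, and define
$$\phi_j(x)=\sigma\Big(A-2A\frac{g(x)-g(x_j)}{g(x_{j+1})-g(x_j)}\Big)\quad(1\le j<n),\qquad\phi_n(x)=\sigma(A).$$
Their linear combinations have the form (1). For $f_j=f(x_j)$, put
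$$c^0=(f_1-f_2,\dots,f_{n-1}-f_n,f_n)^T,\qquad\Lambda=\|c^0\|_1.$$
The perturbation argument below is that of [10, 11].

**Theorem 4** *Let $d\ge2$ and $f\in C(\mathbb S^d)$, and let $X\subset\mathbb S^d$ consist of $n$ points. If $\delta_\sigma(A)\le1/(4n)$, then exactly one network $N_n=\sum_jc_j\phi_j$ interpolates $f$ on $X$. For all $x\in\mathbb S^d$ it satisfies*
$$|f(x)-N_n(x)|\le2\|\sigma\|\,\omega(f,10^4h_X)+5n\|\sigma\|\Lambda\,\delta_\sigma(A).\tag{7}$$

*Proof* Write $\delta=\delta_\sigma(A)$. For $j<n$ we have $|\phi_j(x)-1|\le\delta$ if $g(x)\le g(x_j)$, and $|\phi_j(x)|\le\delta$ if $g(x)\ge g(x_{j+1})$. Also $|\phi_n-1|\le\delta$.

Hence $(\phi_j(x_i))_{i,j}=U+E$, where $U$ is the upper triangular matrix of ones and $|E_{ij}|\le\delta$. The entries of $U^{-1}E$ have modulus at most $2\delta$, so its $\ell_1$ operator norm is at most $2n\delta\le\frac12$. The interpolation equations read $(I+U^{-1}E)c=c^0$. They have a unique solution, and
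$$\|c-c^0\|_1\le4n\delta\Lambda.\tag{8}$$

Given $x$, let $k$ be the least index with $g(x)\le g(x_k)$, or $k=n$ if there is none. Since $\sum_{j\ge k}c_j^0=f_k$,
$$\Big|\sum_jc_j^0\phi_j(x)-f_k\Big|\le\|\sigma\|\,|f_{k-1}-f_k|+\delta\Lambda,$$
where the first term on the right is omitted for $k=1$.

No node lies strictly between $x$ and $x_k$, or between $x_{k-1}$ and $x_k$. By Theorem 1 and Lemma 1, both pairs are at distance at most $10^4h_X$. Combining these estimates with (8) and $\|\sigma\|\ge1$ gives (7). □

The last term of (7) tends to zero as $A\to\infty$, and the first is at most $2\cdot10^4\|\sigma\|\,\omega(f,h_X)$. This constant involves neither the dimension nor the mesh ratio, and the same $g$ serves every data set. For fixed $A$, inserting a sample adds one hidden neuron and alters at most one other, although the output weights must be recomputed.
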